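# A SHORT PROOF OF EVTUSHENKO'S CONVERGENCE THEOREM FOR THE BARRIER-PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

**1.** This note concerns the problem

$$\min_{x\in X_1}F(x),\qquad X_1=\{x\in E_n:\ g(x)=0,\ h(x)\le 0,\ x\ge 0\},\tag{1}$$

where $E_n$ is Euclidean $n$-space, and $F:E_n\to E_1$ and $R=[g,h]:E_n\to E_m$ are continuously differentiable. Theorem 1 of Evtushenko's paper [1] asserts local convergence of an interior method for (1), and global convergence in the strictly convex case. It assumes a constraint qualification, a compact level set and finitely many equilibrium points. We derive both assertions from one elementary estimate, Lemma 2 below.

Put

$$X_1^0=\{x:\ g(x)=0,\ h(x)<0,\ x>0\},\qquad Z(x_0)=\{x\in X_1:\ F(x)\le F(x_0)\}.$$

Superscripts denote components and a prime denotes transposition. We write $F_x$ for the gradient of $F$, $R_x$ for the $n\times m$ matrix with columns $R^j_x$, $e^i$ for the $i$-th coordinate vector, and $D(z)$ for the diagonal matrix with diagonal $z$.

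The method of [1] is the system

$$\dot x=f(x)=-D(x)H_x,\qquad H_x=F_x+R_xv,\qquad x(0)=x_0\in X_1^0,\tag{2}$$

in which $v=v(x)$ solves

$$Av=-R_x'D(x)F_x,\qquad A=R_x'D(x)R_x-D(R).\tag{3}$$

An equilibrium point is a zero of $f$.

**Definition:** A point $x\in X_1$ satisfies the *constraint qualification* if the gradients $R^j_x(x)$ with $R^j(x)=0$, together with the vectors $e^i$ with $x^i=0$, form a linearly independent family.

From now on, every point of $X_1$ is assumed to satisfy it.

**Lemma 1:** The matrix $A(x)$ is positive definite for $x\in X_1$.

**Proof:** All terms in

$$w'Aw=\sum_i x^i\,[(R_xw)^i]^2+\sum_j(-R^j)(w^j)^2$$

are non-negative. If they all vanish, then $w^j=0$ whenever $R^j\ne0$, and $R_xw$ is a combination of the $e^i$ with $x^i=0$. The constraint qualification gives $w=0$. ∎

Thus $v$ and $f$ are continuous on the open set $U=\{\det A\neq0\}$, which contains the closed set $X_1$. A *trajectory* will mean any solution of (2) in $U$, continued forward as far as possible. Beyond calculus we use only Peano's existence and continuation theorems [4, Ch. II]: for $f$ continuous on an open set $U$, a solution starts at each point of $U$, and a maximal solution that stays in a compact subset of $U$ is defined for all $t\ge0$.

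Collect all constraints in the vector $c=[R,-x]$, and put $u=[v,H_x]$. The method is summarized by two identities on $U$:

$$F_x+\sum_k u^kc^k_x=0,\qquad (c^k_x)'f=-u^kc^k\quad(k=1,\dots,m+n).\tag{4}$$

The first is the definition of $H_x$. For the components $-x^i$ the second is the definition of $f$. For the components of $R$ it follows from (3), since $R_x'f=Av-R_x'D(x)R_xv=-D(R)v$.

Along a trajectory the second identity integrates to

$$c^k(x(t))=c^k(x_0)\exp\Big(-\int_0^t u^k(x(s))\,ds\Big),\tag{5}$$

so the trajectory stays in $X_1^0$. On $X_1$ the two identities together give

$$q:=-F_x'f=\sum_k|c^k|\,(u^k)^2\ \ge\ \sum_i x^i(H_x^i)^2.\tag{6}$$

Hence $\dot F=-q\le0$ along trajectories, and $q>0$ at each point of $X_1$ that is not an equilibrium point.

**Theorem 1:** Suppose that the constraint qualification holds throughout $X_1$ and that $X_1$ contains only finitely many equilibrium points.

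(a) Every bounded trajectory, in particular every trajectory for which $Z(x_0)$ is compact, is defined for all $t\ge 0$ and converges. Its limit is an equilibrium point and a Kuhn–Tucker point of (1).

(b) Every local solution $\tilde x$ of (1) has a neighborhood $V$ such that all trajectories with $x_0\in V\cap X_1^0$ converge to $\tilde x$.

(c) If $X_1$ is convex and $F$ is convex on $X_1$, the limit in (a) is a global solution of (1), whatever the initial point $x_0\in X_1^0$.

**2.** The proof rests on the fact that crossing a spherical shell free of equilibrium points lowers $F$ by at least a fixed amount.

**Lemma 2:** Let $p\in X_1$ and $r>0$, and suppose that

$$S=\{x\in X_1:\ r\le\|x-p\|\le 2r\}$$

contains no equilibrium point. Then $p$ has a neighborhood $V\subset\{\|x-p\|<r\}$ such that, for any trajectory and any times $s<t$,

$$x(s)\in V,\quad \|x(t)-p\|=2r\qquad\Longrightarrow\qquad F(x(t))<F(p).$$

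**Proof:** Since $q>0$ on the compact set $S$, there is an $\varepsilon>0$ with $q\ge\varepsilon\|f\|$ on $S$. Take

$$V=\{x:\ \|x-p\|<r,\ F(x)<F(p)+\varepsilon r\}.$$

Let $b$ be the first time after $s$ at which the distance to $p$ is $2r$, and let $a$ be the last time before $b$ at which it is $r$. On $[a,b]\subset[s,t]$ the trajectory lies in $S$, so

$$F(x(s))-F(x(t))\ \ge\ \int_a^b q\,d\tau\ \ge\ \varepsilon\int_a^b\|\dot x\|\,d\tau\ \ge\ \varepsilon r.$$

As $F(x(s))<F(p)+\varepsilon r$, the claim follows. ∎

**Proof of Theorem 1:** There are finitely many equilibrium points in $X_1$, so Lemma 2 applies at every $p\in X_1$ for all sufficiently small $r$.

(a) A trajectory stays in $Z(x_0)$, so it is bounded when that set is compact. A bounded trajectory lies in a compact subset of $X_1$. It is therefore defined for all $t\geq 0$ and has an accumulation point $p\in X_1$ as $t\to\infty$. By monotonicity, $F(x(t))\ge F(p)$ for all $t$. The trajectory enters the neighborhood $V$ of Lemma 2, and by that lemma it never afterwards reaches distance $2r$ from $p$. Since $r$ is arbitrarily small, $x(t)\to p$.

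Let $c^k$ be an inequality constraint, so that $c^k(x_0)<0$. The integrand in (5) tends to $u^k(p)$. If $u^k(p)<0$, then $c^k(x(t))\to-\infty$, which is impossible. If $u^k(p)>0$, then $c^k(p)=0$. Thus

$$u^k(p)\ge0\ \text{ for the inequality constraints},\qquad u^k(p)\,c^k(p)=0\ \text{ for all }k.\tag{7}$$

With the first identity in (4), these are the Kuhn–Tucker conditions. The last $n$ equalities in (7) say that $f(p)=0$.

(b) Choose $r$ so small that $\tilde x$ minimizes $F$ on $B=\{x\in X_1:\|x-\tilde x\|\le2r\}$ and $B\setminus\{\tilde x\}$ contains no equilibrium point. Take $V$ from Lemma 2 with $p=\tilde x$. A trajectory starting in $V$ cannot reach distance $2r$ from $\tilde x$, for that would give a point of $B$ with $F<F(\tilde x)$. So it stays in $B$. By (a) it converges to an equilibrium point in $B$, which can only be $\tilde x$.

(c) Let $p$ be the limit and put $\varphi(x)=\sum_k u^k(p)\,c^k(x)$. By (7), $\varphi\le0$ on $X_1$ and $\varphi(p)=0$. For $z\in X_1$ the segment from $p$ to $z$ lies in $X_1$, so $\varphi_x(p)'(z-p)\le0$. Convexity of $F$ and (4) now give

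$$F(z)-F(p)\ \ge\ F_x(p)'(z-p)\ =\ -\varphi_x(p)'(z-p)\ \ge\ 0.\qquad∎$$

**3.** Parts (b) and (c) contain the two assertions of Theorem 1 in [1]. The proof needs neither uniqueness of trajectories nor strictness of the convexity, and part (b) needs no compact level set. Two points in the wording of [1] call for comment.

First, $\tilde x$ is introduced there by a reference to the differential system. We read this as a misprint for problem (1), and we allow any local solution. An arbitrary equilibrium point cannot be meant: minimizing $(x-1)^2$ over $x\ge0$ gives $\dot x=2x(1-x)$, whose equilibrium point $0$ repels.

Second, in the convex case it does not matter whether $Z(x_0)$ is assumed compact for one initial point or for all. Suppose that $Z(x_0)$ lies in the ball $\|x-x_0\|<\rho$. Then $F\ge F(x_0)+\delta$ on the feasible part of its boundary, for some $\delta>0$. By convexity, $F(x)\ge F(x_0)+\delta\|x-x_0\|/\rho$ at feasible points outside the ball, so all level sets are compact.

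The method goes back to [2] and is developed further in [3]. Lemma 1 and the formulas for $\dot R$ and $\dot F$ are stated in [1], which contains no proofs. We have not had access to the texts of [2, 3], so our comparison is with the standard argument for descent flows; see [5, Ch. 6], and the proof of [6, Theorem 2.3] for a related constrained flow. Applied to (2), that argument takes five steps to obtain convergence and local attraction:

1. Accumulation points are equilibrium points, by LaSalle's principle or Barbalat's lemma.
2. The set of accumulation points is connected, and hence is a single point.
3. Every local solution is an equilibrium point.
4. Every local solution is therefore strict.
5. A strict local solution is stable, by Lyapunov's theorem.

Lemma 2 replaces all five. It does not require $p$ to be an equilibrium point or a strict minimizer. To apply it one only needs to know that $F$ cannot fall below $F(p)$, and this is immediate both at an accumulation point and near a local solution.

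The individual ideas are not new. Bounding the length of an arc by the decrease of $F$ is Łojasiewicz's device for analytic gradient flows, and Absil and Kurdyka [7] use it to prove stability of local minima. In Lemma 2, compactness of a shell takes the place of the Łojasiewicz inequality, as in the classical deformation lemma of critical point theory [8]. That a convergent interior trajectory has a Kuhn–Tucker limit is known for methods of this kind; see, for example, [9], which also treats isolated equilibrium points. Sufficiency of the Kuhn–Tucker conditions on a convex set described by non-convex functions is discussed in [10]. The contribution of this note is the reduction of the whole theorem to the identities (4) and two applications of Lemma 2.
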